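# A Sharp Popularity Threshold for Private Diffusion on All Bounded-Degree Networks of Isoperimetric Dimension Greater than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** RIPOSTE is a differentially private reposting algorithm, designed so that an item spreads widely exactly when enough users like it. Its authors proved this for a family of random graphs. We show that, after one number per user is recalibrated, it holds on every undirected bounded-degree network in which each set of $k\le n/2$ users has $\Omega(k^a)$ outgoing edges, for a fixed $a>0$. Suppose that users like an item independently with probability $p$, and prescribe any privacy level and any threshold $p^*$. Then, from every initial set $S$, an item with $p<p^*$ reaches $O(|S|)$ users in expectation, and an item with $p>p^*$ reaches $\Omega(n)$ users with probability $1-e^{-\Omega(|S|^a)}$. The calibration is a binary search that uses only the topology. To place the threshold within a fixed tolerance, each user inspects a neighborhood whose radius does not depend on $n$. In percolation terms, every such graph has vertex weights at which the phase transition is uniformly sharp, with no symmetry assumed. We also give networks with boundaries of order at least $\sqrt{\log k}$ on which no private assignment of fixed reposting probabilities has such a threshold.

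## 1 Introduction

A user who reposts an item reveals something about her opinion of it. Giakkoupis, Guerraoui, Jégou, Kermarrec and Mittal [10] proposed to hide that opinion by randomizing the repost, while still letting the population decide how far the item travels. In their algorithm, RIPOSTE, a user with an audience of size $s$ reposts with probability about $\lambda/s$ if she likes the item, and $\delta/s$ otherwise. A branching process then predicts a threshold at popularity $p^*=(1-\delta)/(\lambda-\delta)$.

They proved that items below $p^*$ die out on every graph, and that items above $p^*$ spread on certain random graphs. They expected the second statement to extend to graphs of sufficiently high expansion.

Social networks, however, have triangles, communities and geography, and the branching prediction can then fail completely. Consider a triangular lattice on a torus, with $s$ equal to the degree and the values $\lambda=3$, $\delta=3/4$ suggested in [10]. Here $p^*=1/9$. Yet for every popularity $p<1$ a user reposts with probability below $1/2$, the critical value for this lattice [13], so every such item dies out. A common correction factor does not repair this in general, because different regions of one network can have different critical values.

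This raises a basic question: which networks admit private reposting probabilities with a true popularity threshold, and can the users find them locally?

**Our Contribution: Calibrated Diffusion.** We show that bounded degree and a polynomial isoperimetric inequality suffice. This class of undirected networks includes grids of dimension at least two, expanders with any fixed positive expansion, and irregular networks that mix the two behaviors.

We keep RIPOSTE's formulas, and thus its privacy, and change only the number $s_u$ that user $u$ puts into them. She finds $s_u$ by a binary search. Each round asks whether a cascade started at her would travel a given distance with a given probability. All users search at once, so each answer depends on the choices of the others. Nevertheless, the search converges to a point at which the whole network is critical.

With independent opinions, the resulting threshold is exactly $p^*$, for every set of sources (Theorems 3 and 4). Stopping after finitely many rounds gives a constant-radius algorithm whose threshold is as close to $p^*$ as desired. The underlying result, Theorem 5, is a sharpness theorem for percolation on graphs without symmetry. Section 3 gives a version for networks of bounded *average* degree without small separators, and shows that merely unbounded boundaries do not suffice.

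The constants depend on the degree bound and on the isoperimetric inequality. The radii are not explicit, and we make no claim of practical efficiency.

**Related Work.** The model and the privacy mechanism are from [10], and the mechanism is a form of randomized response [18].

Sharpness of the percolation transition goes back to Menshikov [15] and Aizenman and Barsky [1]. It is known for inhomogeneous percolation on quasi-transitive graphs [3], and has been studied on finite transitive graphs [8]. Easo and Hutchcroft [9] proved that the critical probability is local on transitive graphs that are not one-dimensional. All of these results use symmetry.

Without symmetry, giant components have been obtained from expansion [2,7]. Christoph, Morawski and Wigderson [5] treat bond percolation on arbitrary finite graphs. Their supercritical components have the order of the spectral radius, which is bounded in our setting. For isoperimetric dimension greater than one, percolation at probabilities close to $1$ was established in 2026; see Hartarsky, Severo and Teixeira [12] and the references there. We use [12] to start the search.

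Our proofs borrow three further ideas. Lemma 6 is Vanneuville's stochastic comparison [17], adapted to our model. The use of seeds placed midway between two sets in Lemma 13 is due to Diskin, Easo, Ramanan Radhakrishnan, Sudakov and Tassion [6], who work on transitive graphs. There, large balls connect to infinity with probability close to one. Our search certifies only a tiny probability, and Lemma 12 bridges that gap. Finally, Lemma 11 is a site-percolation relative of a three-point inequality of Gladkov [11], and uses a correlation inequality of van den Berg, Häggström and Kahn [4].

## 2 The Diffusion Algorithm

The network is a finite undirected graph $G=(V,E)$ with $n$ users. Fix $\Delta\ge2$ and $\kappa,a\in(0,1]$.

**Definition 1.** The class $\mathcal G=\mathcal G(\Delta,\kappa,a)$ consists of the graphs of maximum degree at most $\Delta$ in which every set $A$ with $|A|\le n/2$ has at least $\kappa|A|^a$ edges to $V\setminus A$.

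The exponent $a$ corresponds to isoperimetric dimension $1/(1-a)$, and $a=1$ gives expanders.

Each user decides once whether she would repost the item to all her neighbors. If so, we call her *open*. For a set $S$ of sources, the *informed set* $I(S)$ is the smallest set that contains $S$ and all neighbors of its own open members. For $q\in[0,1]^V$, we write $\mathbf P_q$ and $\mathbf E_q$ when users are open independently with probabilities $q_u$. Inequalities between vectors are coordinatewise.

Fix $0<\delta<1<\lambda$, and let $p^*=(1-\delta)/(\lambda-\delta)$. For real $s>\delta$, RIPOSTE's reposting probabilities can be written as
$$r_{\rm dis}(s)=\frac\delta s,\qquad r_{\rm like}(s)=\min\Big\{\frac\lambda s,\ 1-\frac\delta\lambda\Big(1-\frac\delta s\Big)\Big\}.$$
As in [10], each user likes an item of *popularity* $p$ independently with probability $p$. A user with number $s_u$ is thus open with probability
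$$q_u(p)=p\,r_{\rm like}(s_u)+(1-p)\,r_{\rm dis}(s_u).$$

Let $\psi(x)=1/(1+e^{-x})$ and $w_j=(3/4)^jw_0$. The constant $w_0$, the thresholds $\theta_j$ and the radii $\rho_j$ are chosen in the proof of Theorem 5. They depend only on $\Delta,\kappa,a$.

> **Calibration with $J$ rounds.** Every user $u$ starts with $x^0_u=0$. In round $j=0,\dots,J-1$, she computes the probability, under $\mathbf P_{\psi(x^j)}$, that $I(u)$ contains a user at distance $\rho_j$ from her.
>
> - If it is at least $\theta_j$, she is *lowered*: $x_u^{j+1}=x_u^j-w_j/2$.
> - Otherwise she is *raised*: $x_u^{j+1}=x_u^j+w_j/2$.
>
> She then runs RIPOSTE, for all items, with the number $s_u$ for which $q_u(p^*)=\psi(x_u^J)$.

The number $s_u$ exists because $q_u(p^*)$ decreases continuously from $1$ to $0$ as $s_u$ increases from $\delta$. For finite $J$, it is a deterministic function of the ball of radius $\rho_0+\dots+\rho_{J-1}$ around $u$. We also allow $J=\infty$, since $|x^i_u-x^j_u|\le2w_j$ for $i\ge j$.

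Put $\tau=\psi(-3w_0)$. All arguments of $\psi$ below lie in $[-3w_0,3w_0]$, where
$$\tau\le\psi\le1-\tau,\qquad \tau/2\le\psi'\le1/4. \tag{1}$$

### 2.1 Privacy

**Theorem 2.** *Calibrated RIPOSTE is $\ln(\lambda/\delta)$-differentially private for each user's opinion of an item.*

*Proof.* The calibration does not use opinions. The formulas give $r_{\rm dis}\le r_{\rm like}\le(\lambda/\delta)r_{\rm dis}$ and $1-r_{\rm like}\le1-r_{\rm dis}\le(\lambda/\delta)(1-r_{\rm like})$. The cascade is a function of the users' randomized decisions. ∎

Any privacy level $\varepsilon>0$ and any threshold $p^*\in(0,1)$ can be prescribed, by taking $\delta=1/(1+p^*(e^\varepsilon-1))$ and $\lambda=e^\varepsilon\delta$.

### 2.2 Dissemination

Let $\gamma_J=w_J/((1-\delta/\lambda)\tau)$ and $\gamma_\infty=0$. This tolerance decreases geometrically in $J$. In the next two theorems $1\le J\le\infty$, and $c>0$ depends only on $\Delta,\kappa,a,\lambda,\delta,J$ and $p$.

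**Theorem 3 (Spread of unpopular items).** *Let $G$ be any graph of maximum degree at most $\Delta$, and let $p<p^*-\gamma_J$. Then $\Pr(|I(u)|\ge i)\le2e^{-ci}$ for all $u$ and $i$. In particular, $\mathbf E|I(S)|\le2|S|/c$ for every $S$.*

**Theorem 4 (Spread of popular items).** *Let $G\in\mathcal G$ and $p>p^*+\gamma_J$. Then, for every nonempty $S$,*
$$\Pr(|I(S)|\ge cn)\ge1-e^{-c|S|^a}.$$

Both follow from the fact that the search keeps the phase transition inside a shrinking interval.

**Theorem 5 (Sharpness without symmetry).** *For each $j\ge1$ there are $h_j,c_j>0$, depending only on $j,\Delta,\kappa,a$, such that:*

*(L) On every graph of maximum degree at most $\Delta$, for all $u$ and $i$,*
$$\mathbf P_{\psi(x^j-w_j)}(|I(u)|\ge i)\le2e^{-h_ji}.$$

*(U) On every $G\in\mathcal G$, for all nonempty $S$,*
$$\mathbf P_{\psi(x^j+w_j)}(|I(S)|\ge c_jn)\ge1-e^{-c_j|S|^a}.$$

*Consequently, with $q^*=\psi(x^\infty)$, the bound in (L) holds for every $q\le q^*-w_j$, and the bound in (U) holds for every $q\ge q^*+w_j$.*

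*Proof of Theorems 3 and 4.* Write $r=r_{\rm dis}(s_u)$. Since $r\le q_u(p^*)\le(\lambda/\delta)r$ and $q_u(p^*)\in[\tau,1-\tau]$,
$$r_{\rm like}(s_u)-r=(1-\delta/\lambda)\min\{(\lambda/\delta)r,\ 1-r\}\ge(1-\delta/\lambda)\tau.$$
So $q_u(p)$ increases in $p$ with slope at least $(1-\delta/\lambda)\tau$. For finite $J$, apply Theorem 5 with $j=J$, using (1). For $J=\infty$, apply its last statement with $w_j\le|p-p^*|(1-\delta/\lambda)\tau$. ∎

The proof of Theorem 5 uses two tools, both proved in the appendix. The first turns a small probability of a large cascade into exponential decay.

**Lemma 6.** *Let $G$ have maximum degree at most $\Delta$. Suppose that $\mathbf E_q[1-e^{-h|I(v)|}]\le M\le1/(2\Delta)$ for all $v$. Then $\mathbf P_{(1-\Delta M)q}(|I(u)|\ge i)\le2e^{-hi}$ for all $u$ and $i$.*

The second turns local cascades into global ones. It is essential that $\theta$ may be arbitrarily small.

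**Proposition 7.** *For all $\tau,\theta,\gamma\in(0,1)$ there are $\rho$ and $c>0$, depending also on $\Delta,\kappa,a$, with the following property. Let $G\in\mathcal G$, and let $q,q'\in[\tau,1-\tau]^V$ satisfy $q'\ge q+\gamma$. Suppose that, under $\mathbf P_q$, every $u$ informs a user at distance $\rho$ with probability at least $\theta$. Then $\mathbf P_{q'}(|I(S)|\ge cn)\ge1-e^{-c|S|^a}$ for all nonempty $S$.*

**Proof of Theorem 5.** The last statement follows from (L), (U) and (1), because $|x^\infty_u-x^j_u|\le2w_j$. We prove (L) and (U) by induction. To pass from $j$ to $j+1$, we need only the following consequences, for all $u$ and some constants $\chi_j\ge1$ and $c_j>0$:
$$\mathbf E_{\psi(x^j-w_j)}|I(u)|\le\chi_j,\qquad \mathbf P_{\psi(x^j+w_j)}(|I(u)|\ge c_jn)\ge c_j. \tag{2}$$
The second inequality is needed only for $G\in\mathcal G$.

*The start.* If $\psi(-w_0)\le1/(2\Delta)$, counting paths gives (2) with $\chi_0=2$.

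For the other inequality we use [12, Theorem 1.1(i) and Remark 1.3], in the following special case. There is $t=t(\kappa,a)$ such that bond percolation with parameter $1-e^{-t}$ on any $G\in\mathcal G$ connects any two given vertices with probability at least $1/2$. The cluster of $u$ then has size at least $n/4$ with probability at least $1/4$.

Give every ordered pair of neighbors an independent coin with success probability $1-e^{-t}$. The set reachable from $u$ along successful coins has the law of the bond cluster. It is contained in $I(u)$ if we declare a user open whenever one of her outgoing coins succeeds. So we may take $c_0=1/4$, provided that $\psi(w_0)\ge1-e^{-\Delta t}$. Fix $w_0$ satisfying both requirements.

*The parameters of round $j$.* Set
$$\gamma=\frac{\tau w_j}{16},\qquad\theta_j=\frac{\gamma}{\Delta\chi_j},\qquad\theta=c_j\theta_j\gamma.$$
Let $\rho$ be given by Proposition 7 for $\tau,\theta,\gamma$, and put $\rho_j=2\rho$.

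*The lower bound of the interval.* Let $y=x^{j+1}-w_j/2$. Thus $y$ equals $x^j$ at raised users and $x^j-w_j$ at lowered users. Mark each user independently with probability $1-e^{-h}$, where $h=\theta_j\Delta^{-\rho_j}$. A cascade that does not reach distance $\rho_j$ has at most $\Delta^{\rho_j}$ members. Hence, under $\mathbf P_{\psi(x^j)}$, a raised user informs a marked user with probability at most $2\theta_j$.

Now work under $\mathbf P_{\psi(y)}$. Let $I_0$ be the set informed from $u$ when raised users are prevented from reposting. By (2), $\mathbf E|I_0|\le\chi_j$. Determining $I_0$ reveals only the states of its lowered members. The rest of $I(u)$ is informed from the raised members of $I_0$, through unrevealed users. Since $y\le x^j$, a union bound over $I_0$ shows that $I(u)$ contains a mark with probability at most $M=2\theta_j\chi_j$.

By (1),
$$\psi(x^{j+1}-w_{j+1})=\psi(y-w_j/4)\le(1-2\gamma)\psi(y)=(1-\Delta M)\psi(y).$$
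Lemma 6 gives (L) for $j+1$, with $h_{j+1}=h$.

*The upper bound of the interval.* If $c_jn\le\Delta^{\rho_j}$, then (U) is trivial for any $c_{j+1}\le c_j\Delta^{-\rho_j}$. So assume that $c_jn>\Delta^{\rho_j}$.

Let $z=x^{j+1}+w_j/2$. Thus $z$ equals $x^j+w_j$ at raised users and $x^j$ at lowered users. Under $\mathbf P_{\psi(z)}$, a cascade evolves as in (2) until it meets a lowered user. So, with probability at least $c_j$, the set $I(u)$ reaches distance $\rho$ from $u$ or contains a lowered user.

Condition on $I(u)=A$, where $A$ contains a lowered user $v$ but does not reach distance $\rho$. The states outside $A$ are unrevealed. Resample the states in $A$. Since $z\ge x^j$, with probability at least $\theta_j$ the resampled configuration has a path that carries the item from $v$ to distance $2\rho$ from $v$. Let $g$ be the last vertex of this path in $A$. In the original configuration, opening $g$ would carry the item from $u$ to distance $\rho$.

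Increasing $z$ by $w_j/8$ opens each closed user independently with probability at least $\gamma$. Therefore, under $\mathbf P_{\psi(z+w_j/8)}$, every $u$ informs a user at distance $\rho$ with probability at least $c_j\theta_j\gamma=\theta$. Finally,
$$\psi(x^{j+1}+w_{j+1})=\psi(z+w_j/4)\ge\psi(z+w_j/8)+\gamma,$$
so Proposition 7 gives (U) for $j+1$. ∎

## 3 Other Networks

We first allow hubs. The price is that the set $H$ below is chosen globally.

**Corollary 8.** *Let $\mu\ge1$ and $\beta\in(0,1)$. Suppose that $G$ has average degree at most $\mu$, and that deleting fewer than $\beta n$ users always leaves a component of size greater than $n/2$. Then there is a set $H$ of more than $n/2$ users with the following property. Let the users in $H$ run RIPOSTE calibrated on $G[H]$ with $J=\infty$, and let the others never repost. If $p<p^*$, then $\mathbf E|I(S)|=O(|S|)$. If $p>p^*$, then $|I(S)|=\Omega(n)$ with probability $1-e^{-\Omega(|S\cap H|)}$. The constants depend only on $\mu,\beta,\lambda,\delta,p$.*

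*Proof.* We extract an expander in the standard way (cf. [14]). Discard the users of degree greater than $\Delta=\lceil2\mu/\beta\rceil$. There are fewer than $\beta n/2$ of them. Let $H$ be the remaining set. While $|H|>n/2$ and some $A\subset H$ with $|A|\le|H|/2$ has fewer than $\beta|A|/2$ edges to $H\setminus A$, remove $A$ from $H$.

Fewer than $\beta n/2$ edges are cut in total. If $|H|$ fell to $n/2$ or below, deleting the discarded users and one end of each cut edge would contradict the assumption. So the process ends with $|H|>n/2$ and $G[H]\in\mathcal G(\Delta,\beta/2,1)$. Apply Theorems 3 and 4, noting that each user in $H$ has at most $\Delta$ neighbors in $G$. ∎

Next we show that some quantitative isoperimetric assumption is needed. Let $G_N$ be the grid with $N$ columns and $w=\lceil\sqrt{\ln N}\rceil$ rows. For large $N$, each set $A$ with $|A|\le n/2$ has at least $\min\{\sqrt{|A|},w/2\}\ge\frac13\sqrt{\ln|A|}$ outgoing edges.

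**Proposition 9.** *Fix $\varepsilon>0$, an integer $C$, and popularities $p<p'$. Give each user of $G_N$ any $\varepsilon$-differentially private pair of fixed reposting probabilities. If $\mathbf E|I(u)|\le C$ for all $u$ at popularity $p$, then $\mathbf E|I(u)|=n^{o(1)}$ for all $u$ at popularity $p'$.*

*Proof.* Call a column *blocking* if $|I(v)|\le2C$ for each of its users $v$. By the inequalities of Markov and Harris, this has probability at least $2^{-w}$ at popularity $p$. When it occurs, an exploration certifies it after revealing at most $2Cw$ states. By privacy, each state is at least $e^{-\varepsilon}$ times as likely at $p'$ as at $p$. So at $p'$ a column is blocking with probability at least $\pi=2^{-w}e^{-2Cw\varepsilon}$.

These events are independent for columns spaced $4C+1$ apart. An item cannot travel $2C$ columns beyond a blocking column. Hence $\mathbf E|I(u)|=O(Cw/\pi)=n^{o(1)}$. ∎

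## 4 Conclusion

On bounded-degree undirected networks, a sharp private popularity threshold needs neither randomness of the graph, nor expansion, nor symmetry. A polynomial isoperimetric inequality is enough, and each user can approximate her reposting probabilities from a bounded neighborhood. It remains open to close the gap between Theorem 4 and Proposition 9, to obtain practical radii, and to treat directed networks and correlated opinions.

# APPENDIX

## A Omitted Proofs

### A.1 Proof of Lemma 6

Mark each vertex independently with probability $1-e^{-h}$, and let $\mathcal N$ be the event that $I(u)$ contains no mark. Reveal the states, but not the marks, of informed vertices one at a time. Let $v$ be the next vertex, and condition on the history so far.

If $v$ is open rather than closed, $I(u)$ gains at most the sets informed from the neighbors of $v$ through other unrevealed vertices. Each of these sets contains a mark with probability at most $M$. By Harris' inequality,
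$$\Pr(\mathcal N\mid v\text{ open})\ge(1-\Delta M)\Pr(\mathcal N\mid v\text{ closed})\ge(1-\Delta M)\Pr(\mathcal N).$$
So, given the history and $\mathcal N$, the vertex $v$ is open with probability at least $(1-\Delta M)q_v$. A step-by-step coupling now gives
$$\mathbf P_{(1-\Delta M)q}(|I(u)|\ge i)\le\mathbf P_q(|I(u)|\ge i\mid\mathcal N)\le\frac{e^{-hi}}{1-M}\le2e^{-hi}.\qquad∎$$

### A.2 Links and Crossings

From now on, graphs have maximum degree at most $\Delta$, and $\omega$ has law $\mathbf P_q$ with $q\in[\tau,1-\tau]^V$. We write $A\leftrightarrow B$ if some path from $A$ to $B$ has all its vertices open in $\omega$, ends included.

Every ordered pair $(v,v')$ of neighbors is an *arc*, and rings at the times of an independent rate-one Poisson process. Put $\eta_t=1-e^{-t}$. A vertex is *$t$-open* if it is open in $\omega$, or if an arc into it has rung by time $t$. This has probability at most $q_v+\Delta t$.

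A *link* is a pair $(R,B)$ of disjoint vertex sets. We write $U=R\cup B$, and call $D=V\setminus U$ the *gap*.

- A *route* is a path $r,v_1,\dots,v_i,b$ with $r\in R$, $b\in B$, $i\ge1$, and interior in $D$. Routes are *disjoint* if their interiors are.
- A *$t$-crossing* is a route with $t$-open interior whose *end arcs* $(v_1,r)$ and $(v_i,b)$ have rung by time $t$. Let $Z_t(R,B)$ be the probability that there is none.
- A vertex $v\in D$ is *red* at time $t$ if there is a path $r,v_1,\dots,v_i=v$ from $R$ into $D$ such that $(v_1,r)$ has rung and $v_1,\dots,v_{i-1}\in D$ are $t$-open. *Blue* is defined in the same way from $B$.

A $t$-open vertex that is both red and blue yields a $t$-crossing.

For $X\subset D$, let $K=K(X)$ be the set informed from $X$ by $\omega$ in the graph $G[D]$. Let $J_R$ and $J_B$ be the numbers of edges from $K$ to $R$ and to $B$. These quantities are increasing in $\omega$ and in $X$. By closing the neighbors of $K$ in $U$, we obtain, for $0<h\le1$,
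$$\Pr(X\nleftrightarrow U)\ge\mathbf E\,\tau^{J_R+J_B},\qquad \mathbf E\,e^{-h|I(X)|}\ge\mathbf E\big[(\tau/e)^{J_R+J_B}e^{-h|K|}\big]. \tag{3}$$

**Lemma 10 (Splitting).** *Suppose that $(R,B)$ has no $t$-crossing and that $X$ has no red vertex at time $t$. Then (i) no edge between $K$ and $R$ has had both its arcs ring, and (ii) the link $(R,B\cup K)$ has no $t$-crossing.*

*Given $K$, events (i) and (ii) are independent, with probabilities $(1-\eta_t^2)^{J_R}$ and $Z_t(R,B\cup K)$. Moreover, any $m$ disjoint routes of $(R,B)$ contain at least $m-J_R$ disjoint routes of $(R,B\cup K)$. The same holds with the colors exchanged.*

*Proof.* If (i) or (ii) fails, some vertex of $K$ is red and $t$-open. Following an $\omega$-open path from it back to $X$ gives a red vertex in $X$.

The set $K$ is determined by $\omega$ on $K$. Event (i) depends on the arcs between $K$ and $R$. Event (ii) depends on $\omega$ on $D\setminus K$, and on arcs with an end in $D\setminus K$. This gives the independence and the probabilities.

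Finally, cut each route at its first vertex in $B\cup K$. The result is a route unless $v_1\in K$. ∎

By Menger's theorem, we also have the following fact:
$$\text{if }G\in\mathcal G,\text{ two disjoint sets of size at least }\sigma\text{ are joined by at least }\kappa\sigma^a/\Delta\text{ vertex-disjoint paths.} \tag{4}$$
Indeed, let $Y$ meet all paths between the sets. Enlarge the first set by everything reachable from it in $G-Y$. The enlarged set avoids the second set, so at least $\kappa\sigma^a$ edges leave it. Each of them has an end in $Y$.

### A.3 A Three-Point Inequality

Put $\alpha_1=\tau^{\Delta+1}$.

**Lemma 11.** *For disjoint sets $X,U$ and any vertex $v$,*
$$\Pr(X\nleftrightarrow U,\ v\leftrightarrow X\cup U)\ge\tfrac12\alpha_1\Pr(X\nleftrightarrow U)\Pr(v\leftrightarrow U).$$

*Proof.* We first recall that, given $X\nleftrightarrow U$, the events $F\leftrightarrow X$ and $F\leftrightarrow U$ are negatively correlated for any set $F$. This is the site version of an inequality in [4], and has the following proof.

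Let $C_X$ and $C_U$ be the sets of open vertices connected to $X$ and to $U$. Given $X\nleftrightarrow U$ and $C_U$, the set $C_X$ is obtained from a fresh configuration by deleting $U$, $C_U$ and the neighbors of $C_U$. The symmetric statement also holds. Resample the two sets alternately, starting from empty sets. This chain converges to the conditional law, since it can return to the empty state in one sweep from any state. At every stage, $C_X$ is increasing in the configurations used to resample $C_X$ and decreasing in the others, and the opposite holds for $C_U$. Harris' inequality gives the negative correlation.

Now explore the open cluster of $v$ one vertex at a time. Let $W$ be the set of unrevealed vertices. Let $F\subset W$ be the frontier, which is $\{v\}$ initially, and afterwards consists of the unrevealed neighbors of revealed open vertices. Using only paths in $W$, define
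$$\mathcal D=\{X\nleftrightarrow U\},\qquad\mathcal A=\{F\leftrightarrow X\},\qquad\mathcal B=\{F\leftrightarrow U\},\qquad\varphi=\Pr(\mathcal A\cup\mathcal B\mid\mathcal D).$$
Stop as soon as $\varphi\ge\alpha_1$. If this happens at the start, the lemma is immediate, so assume that it does not.

If $F$ contains a vertex of $X\cup U$, then $\varphi\ge\alpha_1$. Indeed, given $\mathcal D$, this vertex is open and its neighbors in $W$ are closed with probability at least $\alpha_1$. So no vertex of $X\cup U$ is ever revealed, and we do stop whenever $v\leftrightarrow U$.

Revealing a vertex multiplies $\Pr(\mathcal D)$ by at most $1/\tau$, as one sees by closing that vertex. It multiplies $\Pr(\mathcal D\cap\mathcal A^c\cap\mathcal B^c)$ by at least $\tau^\Delta$, as one sees by closing its neighbors and using Harris' inequality. Thus, when we stop, $1-\varphi\ge\alpha_1(1-\alpha_1)\ge\alpha_1/2$.

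At that time, let $g$ be the probability, given $\mathcal D$, that exactly one of $\mathcal A,\mathcal B$ occurs. Negative correlation gives $(\varphi-g)(1-\varphi)\le g^2/4$. Hence $\alpha_1\le g+g^2/(2\alpha_1)$, which implies $g\ge\alpha_1/2$.

If $\mathcal D$ and exactly one of $\mathcal A,\mathcal B$ occur, then $X\nleftrightarrow U$ and $v\leftrightarrow X\cup U$ in the whole graph. Since $\Pr(\mathcal D)\ge\Pr(X\nleftrightarrow U)$, the lemma follows. ∎

### A.4 Many Routes Force a Crossing

A *$\theta$-route* is a route whose interior vertices $v$ all satisfy $\Pr(v\leftrightarrow U)\ge\theta$. Let $z_m(\theta,t)$ be the supremum of $Z_t(R,B)$ over all graphs, vectors $q$, and links with $m$ disjoint $\theta$-routes. An empty supremum is $0$, and we put $z_m=1$ for $m\le0$. Let $z(\theta,t)$ be the decreasing limit of $z_m(\theta,t)$.

**Lemma 12.** *For all $\theta,t>0$, we have $z(\theta,t)=0$.*

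*Proof.* Fix $\theta_0\in(0,1)$ and $t_0>0$. Call $\theta$ *good* if $z(\theta,t)=0$ for all $t>t_0$. Every $\theta>1$ is vacuously good. Define
$$\beta=\max\{\tau,\,1-\eta_{t_0}^2\}=\tau^\alpha,\qquad\alpha_2=\frac{(1-\beta)\tau\theta_0}4,\qquad\nu=\alpha_2^{2/\alpha},\qquad\xi=\frac{\alpha_1\theta_0\nu}4,$$
where $\alpha\in(0,1]$. We show that if $\theta\ge\theta_0$ and $\theta+\xi$ is good, then $\theta$ is good. Finitely many such steps show that $\theta_0$ is good. This proves the lemma, as $\theta_0$ and $t_0$ are arbitrary.

Consider a link with $m$ disjoint $\theta$-routes. All limits below are uniform in the link, the graph and $q$.

*Step 1: a bounded set on each route.* Let $y_0$ be the first interior vertex for which $K(\{y_0\})$ is adjacent to $B$ with probability at least $\theta_0/2$. The last interior vertex qualifies, so $y_0$ exists.

Either $y_0$ is adjacent to $R$, or its predecessor $v$ is interior and $K(\{v\})$ is adjacent to $R$ with probability at least $\theta_0/2$. In the second case, $K(\{y_0\})\supset K(\{v\})$ whenever $y_0$ is open. By Harris' inequality, every $X\subset D$ containing $y_0$ therefore satisfies
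$$\mathbf E\beta^{J_R}\le1-2\alpha_2,\qquad\mathbf E\beta^{J_B}\le1-2\alpha_2. \tag{5}$$

Given $X_k=\{y_0,\dots,y_k\}$, proceed as follows.

- If $\Pr(X_k\nleftrightarrow U)\le\nu$, stop. We call this a stop of type I.
- Otherwise, let $y_{k+1}$ be the first interior vertex after $y_k$ with $\Pr(y_{k+1}\leftrightarrow U\cup X_k)<\theta+\xi$.
- If there is no such vertex, let $y_{k+1}$ be the end of the route in $B$, regard it as blue, and stop after adding it. This is a stop of type II.

After stopping, keep the set $X_k$ constant.

If $y=y_{k+1}$ is interior, then $\Pr(y\leftrightarrow X_k,\ y\nleftrightarrow U)<\xi$. Lemma 11 gives $\Pr(X_k\nleftrightarrow U,\ y\leftrightarrow X_k\cup U)\ge2\xi$. Hence $\Pr(X_k\nleftrightarrow U,\ y\leftrightarrow U)\ge\xi$, that is,
$$\Pr(X_{k+1}\nleftrightarrow U)\le\Pr(X_k\nleftrightarrow U)-\xi.$$
So the construction stops after at most $1+1/\xi$ steps.

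*Step 2: these sets rarely contain both colors.* Call a set *split* if it contains a red vertex and a blue vertex, possibly the same one. For $t_0<t<t'$, let
$$f_k(t,t')=\frac1m\sum_{\text{routes}}\Pr(\text{no }t'\text{-crossing, and }X_k\text{ is split at time }t).$$
We claim that $f_k(t,t')\to0$ as $m\to\infty$, for each $k$ and all such $t,t'$.

If there is no $t$-crossing, a vertex of $D$ with both colors is not $t$-open. It becomes $t'$-open, and creates a crossing, with probability at least $\eta_{t'-t}$, independently of the other such vertices. So, in the absence of a $t'$-crossing, the expected number of these vertices is bounded. This proves the claim for $k=0$.

Assume the claim for $k$. Consider a route on which $X_{k+1}$ is split at time $t$ and $X_k$ is not. Apart from the case just handled, in which $y_{k+1}$ has both colors, there are two kinds of such routes. In the first kind, $X_k$ has a red vertex and no blue one, and $y_{k+1}$ is blue. The second kind has the colors exchanged and is treated in the same way.

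Fix $\zeta>0$, a large integer $N$, and $t''\in(t,t')$. Explore the red and blue sets at time $t$. This reveals nothing about the $t$-states of uncolored vertices. Suppose that there is no $t$-crossing and that at least $\zeta m\ge N$ routes are of the first kind. Choose $N$ of them uniformly at random.

Let $B'$ consist of $B$ and the blue vertices. Let $R'$ consist of $R$, the red vertices and the $N$ chosen sets $X_k$, with the vertices of $B'$ removed. On each chosen route, $y_k\in R'$ and $y_{k+1}\in B'$. Every vertex $v$ strictly between them has $\mathbf P_q(v\leftrightarrow R'\cup B')\ge\theta+\xi$, by the choice of $y_{k+1}$. So this portion of the route contains either an edge from $R'\cap D$ to $B'$, or a $(\theta+\xi)$-route of $(R',B')$.

We show that, with conditional probability tending to $1$ as $N\to\infty$, one of the following occurs:

- one of these edges has both arcs ring during $(t,t'']$; or
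- some route of $(R',B')$ has $t$-open interior and has both end arcs ring during $(t,t'']$.

This is clear if there are at least $N/2$ edges. Otherwise $Z_t(R',B')\to0$, because $\theta+\xi$ is good. To shorten the time allowed for the end arcs, condition on the $t$-states in the gap of $(R',B')$. Let $\pi(s)$ be the probability that no open route has both end arcs ring in a given interval of length $s$. Cover $[0,t]$ by $i=\lceil t/(t''-t)\rceil$ intervals of length $t''-t$. Apply Harris' inequality to the $i^2$ choices of one interval for the arcs into $R'$ and one for the arcs into $B'$. This gives $\pi(t)\ge\pi(t''-t)^{i^2}$. By Jensen's inequality,
$$\mathbf E\pi(t''-t)\le Z_t(R',B')^{1/i^2}\to0.$$

Let $r'\in R'$ be the first vertex of the edge or route so obtained. If $r'\in R$, then $(R,B)$ has a $t''$-crossing. Otherwise $r'$ is blue and $t''$-open at time $t''$. If $r'$ is also red, there is again a $t''$-crossing. If not, $r'$ lies in a chosen set $X_k$, which is then split at time $t''$.

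Since the choice of routes was uniform, it follows that
$$\Pr(\text{no }t'\text{-crossing, and at least }\zeta m\text{ routes of the first kind})\le o_N(1)+\frac N\zeta f_k(t'',t').$$
Let $m\to\infty$, then $N\to\infty$, and then $\zeta\to0$. This proves the claim for $k+1$.

*Step 3: a contraction.* By Step 2, some route has a final set that is split at time $t$, with no $t'$-crossing, with probability $o(1)$. Let $X$ be the part of this set in $D$. If the final set is not split, then $X$ has no red vertex or, in type I only, no blue vertex.

Enlarging $U$ preserves $\theta$-routes. So Lemma 10 gives
$$Z_{t'}(R,B)\le o(1)+\mathbf E\big[\beta^{J_R}z_{m-J_R}(\theta,t)\big]+\mathbf 1_{\text{type I}}\,\mathbf E\big[\beta^{J_B}z_{m-J_B}(\theta,t)\big].$$
Uniformly in $i\ge0$, we have $\beta^iz_{m-i}(\theta,t)\le\beta^iz(\theta,t)+o(1)$.

In type I, the inequalities of Harris and Jensen, together with (3), give
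$$\mathbf E\beta^{J_R}\cdot\mathbf E\beta^{J_B}\le\mathbf E\beta^{J_R+J_B}\le\nu^\alpha=\alpha_2^2.$$
So one factor is at most $\alpha_2$, and by (5) the two factors sum to at most $1-\alpha_2$. In type II, (5) alone suffices. In both cases we obtain
$$z(\theta,t')\le(1-\alpha_2)\,z(\theta,t)\qquad\text{for all }t_0<t<t'.$$
Iterating this over arbitrarily many times between $t_0$ and $t'$ gives $z(\theta,t')=0$. ∎

### A.5 Passing to a Larger Scale

For $t>0$, put $\nu(t)=(\tau/e)^{10/\eta_t^2}$.

**Lemma 13.** *Let $G\in\mathcal G$, $0<h\le1$ and $q'\ge q+2\Delta t$. Let $d\ge1$ be an integer, and suppose that every connected set $X$ of $d$ vertices satisfies $\mathbf E_qe^{-h|I(X)|}\le\nu(t)$. For real $\sigma\ge1$, put*
$$\ell=\lceil2\eta_t^{-2d}\rceil,\qquad k=\lfloor\kappa\sigma^a/\Delta\rfloor,\qquad y=\frac{\min\{k/h,\ n/\Delta\}}{64\ell}.$$
*Then, for every set $A$,*
$$\mathbf P_{q'}(|I(A)|\le y)\le\mathbf P_q(|I(A)|<\sigma)+4e^{-k/(8\ell)}.$$

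*Proof.* Write $\eta=\eta_t$. Consider a link with $m$ designated disjoint routes. Call an edge of these routes *boosted* if both its arcs ring during $(t,2t]$. Edges are boosted independently with probability $\eta^2$. In this proof, both arcs of a boosted edge count as having rung by time $t$. We claim that
$$\mathbf E\big[\mathbf 1_{\text{no }t\text{-crossing}}\;e^{-h\cdot\#\{\text{red vertices}\}}\big]\le e^{1-m/\ell}. \tag{6}$$
We use induction on $m$, simultaneously for all links in $G$. The claim is trivial for $m\le\ell$. Note that ignoring some boosts can only increase the left side.

*Choosing seeds.* Put $\beta=e^{-\eta^2/2}=(\tau/e)^\alpha$, so that $\alpha\le1$ and $\nu(t)^\alpha=e^{-5}$. For $X\subset D$, define
$$F_R(X)=\mathbf E\beta^{J_R},\qquad F_B(X)=\mathbf E\big[\beta^{J_B}e^{-h|K|}\big].$$
Both decrease as $X$ grows. If $X$ is connected and has $d$ vertices, then (3) and the inequalities of Harris and Jensen give $F_R(X)F_B(X)\le e^{-5}$. So at least one of the two is at most $1/10$.

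A *window* is a set of $d$ consecutive interior vertices of a route. On each of $\ell$ routes, choose a subpath with at most $d$ edges, its *seed*, by the first rule that applies:

1. If there is no window, take the whole route.
2. If the first window $X$ has $F_B(X)\le1/10$, take $X$ and the end in $R$.
3. If the last window $X$ has $F_R(X)\le1/10$, take $X$ and the end in $B$.
4. Otherwise there are two consecutive windows, the first with $F_R\le1/10$ and the second with $F_B\le1/10$. Take their union $X$.

*The induction step.* Reveal the boosts on these $\ell$ routes. The probability that no seed is fully boosted is at most $(1-\eta^{2d})^\ell\le e^{-2}$. In that case, discard the $\ell$ routes. By induction, the conditional expectation in (6) is at most $e^{2-m/\ell}$.

Otherwise fix a fully boosted seed. Under rule 1 it is a crossing, and there is no contribution. Under the other rules, $X$ is connected and $t$-open. So, in the absence of a crossing, there are two cases.

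- *$X$ has no red vertex.* This is impossible under rule 2. Apply Lemma 10, keeping only the boosts on the at least $m-\ell-J_R$ routes that it produces from the other designated routes. Red vertices of $(R,B\cup K)$ are red for $(R,B)$. By induction, and since $1/\ell\le\eta^2/2$, this case contributes at most
$$\mathbf E\big[(1-\eta^2)^{J_R}e^{1-(m-\ell-J_R)/\ell}\big]\le e^{2-m/\ell}F_R(X).$$
- *$X$ is red and has no blue vertex.* This is impossible under rule 3. All of $K$ is red, and so are the red vertices of $(R\cup K,B)$, which lie outside $K$. In the same way, this case contributes at most $e^{2-m/\ell}F_B(X)$.

The total is at most $e^{2-m/\ell}(e^{-2}+2/10)\le e^{1-m/\ell}$. This proves (6).

*Applying (6).* Let $I'$ be the set informed from $A$ by the $2t$-open vertices. It is stochastically dominated by $I(A)$ under $\mathbf P_{q'}$. Condition on the set $R$ informed from $A$ by $\omega$. We may assume that $\sigma\le|R|\le y$. The states outside $R$ are unrevealed.

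Let $V_0$ be the set of vertices at distance at least $2$ from $R$, so that $|V_0|\ge0.9n$. Let $B$ consist of $k$ independent uniform samples from $V_0$.

The maximum number of vertex-disjoint paths from $R$ to a subset of $V_0$ is the rank function of a matroid [16]. By (4), a set of rank less than $k$ spans fewer than $\sigma$ vertices. So each sample increases the rank with probability at least $1/2$. By Hoeffding's inequality, $(R,B)$ has at least $k/4$ disjoint routes, except with probability $e^{-k/8}$.

If $|I'|\le y$ and $I'\cap B=\emptyset$, there is no crossing and there are at most $y$ red vertices. So (6) gives
$$\Pr(|I'|\le y,\ I'\cap B=\emptyset)\le e^{-k/8}+e^{hy+1-k/(4\ell)}.$$
Given $R$, the set $B$ is independent of $I'$. It avoids any set of size at most $y$ with probability at least $(1-2y/n)^k\ge e^{-4ky/n}$. Since $4ky/n\le k/(16\ell)$, $hy\le k/(64\ell)$ and $\ell\ge2$, we conclude that $\Pr(|I'|\le y)\le4e^{-k/(8\ell)}$. ∎

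### A.6 Proof of Proposition 7

Put $t=\gamma/(10\Delta)$ and $\nu=\nu(t)$. We increase $q$ by at most $9\Delta t$ in total, so all intermediate vectors lie between $q$ and $q'$. We choose constants $d$, $d_0$, $L_0$ and $\rho$, in this order. We may then assume that $n$ is larger than any given constant, since for bounded $n$ the conclusion is trivial with $c\le1/n$.

*Stage 1.* By Lemma 12, choose $m$ with $z_m(\tau\theta,t)\le\nu/2$. Choose $d$ with $\kappa d^a/\Delta\ge m$. For a large $L_0$ to be fixed later, put $L=\lceil L_0\ln(2/\nu)\rceil$ and $\rho=2L+d$.

Let $X$ be a connected set of $d$ vertices, and let $B$ be the set of vertices at distance at least $L$ from $X$. By (4), the link $(X,B)$ has $m$ disjoint routes. A cascade that starts in the gap and travels distance $\rho$ must reach $B$. So these routes are $\tau\theta$-routes. A crossing informs at least $L$ vertices. Hence, for $q_1=q+\Delta t$,
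$$\mathbf P_{q_1}(|I(X)|<L)\le\nu/2,\qquad\text{and so}\qquad\mathbf E_{q_1}e^{-|I(X)|/L_0}\le\nu.$$

*Stage 2.* Apply Lemma 13 with $h=1/L_0$ and $\sigma=|A|$. Here $\ell$ does not depend on $L_0$, and $y\ge L_0$ once $k\ge64\ell$. So there is $d_0$, independent of $L_0$, such that $q^{(0)}=q_1+2\Delta t$ satisfies
$$\mathbf P_{q^{(0)}}(|I(A)|<L_0)\le\exp(-|A|^{a/4})\qquad\text{whenever }|A|\ge d_0.$$

*Stage 3.* Define
$$L_{j+1}=\min\{L_j^{1+a/2},\ n^{1-a/4}\},\qquad t_j=(\ln\ln L_j)^{-2},\qquad q^{(j+1)}=q^{(j)}+2\Delta t_j,$$
and stop at the first index $j_*$ with $L_{j_*}=n^{1-a/4}$. For $j<j_*$ we have $\ln\ln L_j=\ln\ln L_0+j\ln(1+a/2)$. So, if $L_0$ is large, then $\sum_{j<j_*}t_j\le t$ and $\sum_{j<j_*}1/L_j\le1$. We show by induction that, whenever $|A|\ge d_0$,
$$\mathbf P_{q^{(j)}}(|I(A)|<L_j)\le\Big(1+\sum_{i<j}\frac1{L_i}\Big)\exp(-|A|^{a/4}). \tag{7}$$

Assume (7) for $j$, and set
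$$\nu_j=\nu(t_j),\qquad d_j'=\big\lceil(\ln(4/\nu_j))^{4/a}\big\rceil,\qquad h=\frac{\ln(2/\nu_j)}{L_j}.$$
For large $L_0$ we have $d'_j\ge d_0$ and $h\le1$. By (7), the hypothesis of Lemma 13 holds for $q^{(j)}$, $t_j$, $d_j'$ and $h$.

Since $\ln(1/\nu_j)=O((\ln\ln L_j)^4)$, the corresponding $\ell$ is $\exp((\ln\ln L_j)^{O(1)})=L_j^{o(1)}$. Take $\sigma=L_j$. If $L_0$ is large enough, then
$$y\ge L_{j+1},\qquad4e^{-k/(8\ell)}\le\frac{\exp(-L_j^{a/2})}{L_j}.$$
If $|A|<L_{j+1}\le L_j^2$, the last expression is at most $\exp(-|A|^{a/4})/L_j$. If $|A|\ge L_{j+1}$, the probability to be bounded is zero. This proves (7) for $j+1$. We now fix $L_0$, and with it $\rho$.

*Stage 4.* Choose a constant $d'\ge d_0$ with $2\exp(-(d')^{a/4})\le\nu/4$. Apply Lemma 13 to $q^{(j_*)}$ with $t$, $d'$, $h=\ln(2/\nu)/L_{j_*}$ and $\sigma=L_{j_*}$. Now $\ell$ is a constant. Also $k/h\ge n$ for large $n$, because $(1-a/4)(1+a)>1$. So $y=c'n$ for a constant $c'>0$. Under $q^{(j_*)}+2\Delta t$, every set of $d'$ vertices therefore informs more than $c'n$ vertices with probability at least $1-\nu/2$.

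Apply Lemma 13 once more, with $h=\ln(2/\nu)/(c'n)$, $A=S$ and $\sigma=|S|$. If $k\ge1$, then $y\ge c''n$ for a constant $c''>0$. Thus there are constants $\sigma_0$ and $c>0$ such that
$$\mathbf P_{q'}(|I(S)|\ge cn)\ge1-e^{-c|S|^a}\qquad\text{whenever }|S|\ge\sigma_0.$$

Finally, let $S$ be a smaller nonempty set. Since $G$ is connected, some connected set of $\sigma_0$ vertices meets $S$. It is entirely open with probability at least $\tau^{\sigma_0}$. By Harris' inequality, $\mathbf P_{q'}(|I(S)|\ge cn)$ is at least a positive constant. Decreasing $c$ completes the proof. ∎
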